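# THE EXACT WORST-CASE DUALITY GAP IN CONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex set optimization problems with compact values in $\mathbb R^n$ and a Slater point are considered, for any closed preorder on sets that extends the vector ordering and is compatible with the Minkowski operations. We prove that the worst-case gap of the Lagrangian dual at an optimal value $A$ equals the amount by which the preorder separates $A$ from its convex hull. The multiplier rule holds for all problems with optimal value $A$ if and only if this number vanishes. For linear problems with finitely many scenarios and a fixed rational optimal value, under the upper set relation and the componentwise ordering, the same number also limits other duals. Any smaller gap requires, in the worst case, polynomial multipliers of degree proportional to the number of scenarios. Unless $\mathrm{NP}=\mathrm{coNP}$, no dual whose solutions can be checked in polynomial time guarantees a smaller gap.

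**Key words:** *set optimization, set relations, duality gap, robust efficiency, polynomial multipliers*

**Mathematics Subject Classification:** *90C29, 90C46, 49N15, 90C60*

## 1 Introduction

In set optimization the values of a set-valued objective are compared as whole sets. If $\mathbb R^n$ is ordered by a convex cone $K$, the usual comparisons are the lower and upper relations of Kuroiwa [16, 17],
$$A\le^l B\iff B\subset A+K,\qquad\qquad A\le^u B\iff A\subset B-K,$$
and their conjunction $\le^{lu}$, known as the set less order [15].

Hernández and Rodríguez-Marín [13] studied a Lagrangian dual whose variables are positive linear operators. They motivated their work by a preference between production sets, which is $\le^{lu}$. Their theorems concern $\le^l$, and their multiplier rule requires the optimal set to have a least element. Further rules appear in [14] and [8]. Schrage [22] observed that the hypotheses of these two papers already make the solution optimal for the vector criterion. Hamel and Löhne [12] obtained strong duality for the infimum in a complete lattice of sets, and convex processes serve as multipliers in [10].

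Much less is known about minimization with respect to $\le^u$, although this is the set-based robust optimization of Ehrgott, Ide and Schöbel [9]. Weighted sums can miss its solutions [9], and Bokrantz and Fredriksson [6] related convex scalarizations to the convex hulls of the values.

An economic example shows what is at stake. A planner chooses activity levels $x$, subject to limited resources, before knowing which of $s$ scenarios will occur. Scenario $i$ produces a cost vector $f_i(x)$, so the plan is judged by the set $F(x)=\{f_1(x),\dots,f_s(x)\}$. The relation $F(x)\le^uF(x_0)$ says that each outcome of $x$ is at least as good as some outcome already risked under $x_0$. Suppose that all data are linear and that $x_0$ cannot be improved. Can prices for the resources prove this? If they cannot, how close do they come, and would a different dual do better?

This work answers these questions in the worst case, separately for each optimal value. Fix $e\in\operatorname{int}K$ and a set relation $\preceq$ satisfying the axioms of Definition 2.1, as the three relations above do. For a compact set $A$ put
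$$\nu(A)=\min\{\varepsilon\ge0:\ \operatorname{co}A\preceq A+\varepsilon e\}.\tag{1.1}$$

- Among convex problems with compact values, a Slater point and optimal value $A$, the supremum of the Lagrangian duality gap is exactly $\nu(A)$, even when operators of every rank are allowed (Corollary 3.6).
- The multiplier rule holds for all these problems if and only if $\nu(A)=0$. Otherwise it fails with a single affine constraint (Theorem 4.1).
- For $\le^u$, $K=\mathbb R^n_+$ and linear problems with a fixed finite rational value $A$, linear programming duality achieves the gap $\nu(A)$. No dual checkable in polynomial time achieves a smaller one unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem 5.3). With no complexity hypothesis, the worst-case degree of polynomial multipliers jumps from one to the order of $s$ as soon as a smaller gap is required (Theorem 5.5).

The upper bound is a classical separation argument, in the spirit of the estimates of Aubin and Ekeland [2]. The main contribution is that the three lower bounds all meet it. On the complexity side, the closest result known to us is due to Bodirsky, Jonsson and von Oertzen [5]: linear programming becomes NP-hard when a semilinear relation that is not essentially convex is added. That theorem concerns exact feasibility and gives no threshold. Our decoding of large weights follows the method used for promise constraint satisfaction in [3, 4]. The idea of carrying degree bounds through reductions comes from [21, 23].

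Section 2 contains the notation and a lemma on Minkowski averages that underlies the three lower bounds. Section 3 determines the worst-case gap, and Section 4 treats the multiplier rule and saddle points. Section 5 deals with other dual problems.

## 2 Notations

Let $K\subset\mathbb R^n$ be a closed, pointed and solid convex cone, with positive dual cone $K^+$, and fix $e\in\operatorname{int}K$. The Euclidean norm is written $|\cdot|$. Let $\mathcal S$ be the family of nonempty compact subsets of $\mathbb R^n$, with the Hausdorff metric. Sums and multiples of sets are taken elementwise.

**Definition 2.1.** A *set order* is a reflexive and transitive relation $\preceq$ on $\mathcal S$ such that

(O1) $A\preceq B$ implies $tA+D\preceq tB+D$ for all $t\ge0$ and $D\in\mathcal S$,

(O2) $\{(A,B):A\preceq B\}$ is closed in $\mathcal S\times\mathcal S$,

(O3) $A\preceq B$ whenever $B-A\subset K$, and $\{y\}\preceq\{0\}$ only if $y\in-K$.

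We write $A\ll B$ if $A+\eta e\preceq B$ for some $\eta>0$.

The relations $\le^l$, $\le^u$ and $\le^{lu}$ are set orders. By compactness, $A\ll^lB$ means $B\subset A+\operatorname{int}K$, as in [13], and $A\ll^uB$ means $A\subset B-\operatorname{int}K$.

From now on $\preceq$ is a set order. By (O1) and transitivity, inequalities between sets can be added. The minimum in (1.1) exists by (O2) and (O3).

A map $F$ from a convex set $X$ to $\mathcal S$ is *convex* if
$$F(\alpha x+(1-\alpha)x')\preceq\alpha F(x)+(1-\alpha)F(x')\quad\text{for } x,x'\in X,\ \alpha\in[0,1].$$
We call $A\in\mathcal S$ *admissible* if $A\preceq\alpha A+(1-\alpha)A$ for all $\alpha\in[0,1]$. The admissible sets are precisely the values of convex maps: take $x=x'$ in one direction and a constant map in the other. For $\le^u$ every compact set is admissible. For $\le^l$ and $\le^{lu}$, a set $A$ is admissible if and only if $A+K$ is convex. Sums, translates and nonnegative multiples of admissible sets are admissible.

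Given a finite probability vector $\lambda=(\lambda_j)$, we write $B_\lambda=\sum_j\lambda_jB$.

**Lemma 2.2.** *Let $A,B\in\mathcal S$ and $y\in\mathbb R^n$.*

(i) *$A+y\preceq A$ if and only if $y\in-K$. In particular, $\ll$ is irreflexive.*

(ii) *The Hausdorff distance between $B_\lambda$ and $\operatorname{co}B$ is at most $(\max_j\lambda_j)^{1/2}\operatorname{diam}B$.*

(iii) *If $B$ is admissible, then $B\preceq\operatorname{co}B$.*

(iv) *If $B$ is admissible, $0<t\le1$ and $(1-t)A+tB\preceq A$, then $B\preceq A$.*

(v) *If $D_1,\dots,D_k$ are admissible, and $a_j:X\to[0,\infty)$ and $v:X\to\mathbb R^n$ are affine, then $x\mapsto\sum_ja_j(x)D_j+v(x)$ is convex.*

*Proof.* (i) Sufficiency follows from (O3) and (O1). If $A+y\preceq A$, then $A+Ny\preceq A$ for every positive integer $N$. Dividing by $N$ and using (O2), we get $\{y\}\preceq\{0\}$, so $y\in-K$.

(ii) Clearly $B_\lambda\subset\operatorname{co}B$. Given $b\in\operatorname{co}B$, take independent random points $b_j$ of $B$ with mean $b$. The expected value of $|\sum_j\lambda_jb_j-b|^2$ is at most $(\operatorname{diam}B)^2\sum_j\lambda_j^2$, and $\sum_j\lambda_j^2\le\max_j\lambda_j$.

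(iii) By induction, $B\preceq B_\lambda$ for every $\lambda$. Now apply (ii) and (O2).

(iv) We claim that $(1-t)^NA+(1-(1-t)^N)B\preceq A$ for all $N\ge1$. To pass from $N$ to $N+1$, multiply by $1-t$ and add $tB$. Then use the hypothesis on the right side, and merge the two multiples of $B$ on the left side by admissibility. Letting $N\to\infty$ gives the assertion.

(v) Admissibility gives $(a+a')D_j\preceq aD_j+a'D_j$ for $a,a'\ge0$. Take $a=\alpha a_j(x)$ and $a'=(1-\alpha)a_j(x')$, and sum over $j$. $\square$

Part (ii) is a form of the Shapley–Folkman–Starr estimate, proved as in Cassels [7]. The iteration in (iv) is the one used for Rådström's cancellation law [19].

**Lemma 2.3.** *Let $A\in\mathcal S$, and let $B$ be admissible with $\operatorname{co}B\not\preceq A$. There is a rational $\delta\in(0,1)$ with the following property. For every $k$ and every $x\in\mathbb R^k_+$ with $t=\sum_jx_j\in(0,1]$,*
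$$(1-t)A+\sum_{j=1}^kx_jB-\delta te\preceq A\quad\text{implies}\quad\max_jx_j>\delta t.$$

*Proof.* Suppose that the property fails for $\delta=1/N$, for every $N\ge2$. Take a vector $x$ for which it fails and put $\lambda=x/t$. Then $\max_j\lambda_j\le1/N$ and
$$(1-t)A+t(B_\lambda-e/N)\preceq A.$$
The set $B_\lambda-e/N$ is admissible, so Lemma 2.2(iv) gives $B_\lambda-e/N\preceq A$. By Lemma 2.2(ii) these sets converge to $\operatorname{co}B$. Hence $\operatorname{co}B\preceq A$, a contradiction. $\square$

**Example 2.4.** For $\le^l$ we always have $\nu(A)=0$, since $A\subset\operatorname{co}A$. Consequently $\le^u$ and $\le^{lu}$ give the same number $\nu(A)$, which vanishes exactly when $A-K$ is convex. For $K=\mathbb R^n_+$ and $e=(1,\dots,1)$ this number is
$$\nu(A)=\max_{y\in\operatorname{co}A}\ \min_{a\in A}\ \max_i\,(y_i-a_i).$$
For instance, $A=\{(0,0),(1,0),(0,1)\}$ is admissible for both orders and has $\nu(A)=1/2$.

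## 3 Duality for a Set Order

Let $Z$ be a real topological linear space with a closed, pointed and solid convex cone $C$. Given $F:X\to\mathcal S$ and $g:X\to Z$, consider
$$(SOP)\qquad\text{minimize }F(x)\quad\text{subject to}\quad x\in\Omega=\{x\in X:g(x)\in-C\}.$$
We call the problem *regular* if $X$ and $F$ are convex, $g$ is $C$-convex, and $g(\bar x)\in-\operatorname{int}C$ for some $\bar x\in X$ (a Slater point).

A point $x_0\in\Omega$ is *weakly minimal* if no $x\in\Omega$ satisfies $F(x)\ll F(x_0)$, and $F(x_0)$ is then an *optimal value*. This agrees with the definition in [13], because $\ll$ is transitive and irreflexive. The point is *strictly minimal* if no $x\in\Omega\setminus\{x_0\}$ satisfies $F(x)\preceq F(x_0)$. Such a point is weakly minimal, and also minimal in the sense of Kuroiwa.

Let $\mathcal L_+$ be the set of continuous linear maps $h:Z\to\mathbb R^n$ with $h(C)\subset K$. The Lagrangian is
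$$L(x,h)=F(x)+h(g(x)),\qquad x\in X,\ h\in\mathcal L_+.$$
Let $\Phi(h)$ be the family of weakly minimal values of $L(\cdot,h)$ on $X$. The dual problem $(SOP^*)$ asks for the weakly maximal members of $\bigcup_h\Phi(h)$.

**Remark 3.1.** For single-valued constraints the Lagrangians of [13] and [16] both coincide with $L$, so our lower bounds apply to both. A constraint $G(x)\cap-C\ne\emptyset$, with $G$ set-valued and $C$-convex, takes the above form if the pairs $(x,z)$ with $z\in G(x)+C$ are used as variables and $g(x,z)=z$.

**Definition 3.2.** A multiplier $h\in\mathcal L_+$ *excludes* $B\in\mathcal S$ if no $x\in X$ satisfies $L(x,h)\ll B$. The *duality gap* at a weakly minimal solution $x_0$ is
$$\operatorname{gap}(x_0)=\inf\{\varepsilon\ge0:\text{ some }h\in\mathcal L_+\text{ excludes }F(x_0)-\varepsilon e\}.$$

For a real-valued objective and $e=1$, this is the usual difference between the primal and dual values.

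**Theorem 3.3 (Weak Duality).** *If $h$ excludes $B$, in particular if $B\in\Phi(h)$, then no $x\in\Omega$ satisfies $F(x)\ll B$.*

*Proof.* For $x\in\Omega$ we have $h(g(x))\in-K$, and so $L(x,h)\preceq F(x)$. $\square$

The next two theorems identify the admissible sets that can always be excluded.

**Theorem 3.4 (Strong Duality).** *Let $x_0$ be a weakly minimal solution of a regular problem, and let $B$ be admissible with $\operatorname{co}B\preceq F(x_0)$. Then $B$ is excluded by a multiplier $h=\psi(\cdot)e$ with $\psi\in C^+$.*

*Proof.* Put $D=\operatorname{co}B$ and
$$E=\{(r,z)\in\mathbb R\times Z:\ F(x)\preceq D+re\ \text{ and }\ z\in g(x)+C\ \text{ for some }x\in X\}.$$
This set is convex, because $F$ and $g$ are convex and $\alpha D+(1-\alpha)D=D$. By (O3) it contains $(r,g(\bar x))$ for large $r$. It does not meet the open convex cone $(-\infty,0)\times(-\operatorname{int}C)$, since a common point would give $x\in\Omega$ with $F(x)\ll D\preceq F(x_0)$.

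By separation there is a nonzero pair $(\rho,\psi)\in\mathbb R_+\times C^+$ such that
$$\rho r+\psi(z)\ge0\quad\text{for }(r,z)\in E.\tag{3.1}$$
If $\rho=0$, then $\psi\neq0$ and $\psi(g(\bar x))<0$, contrary to (3.1). So we may take $\rho=1$.

Let $h=\psi(\cdot)e$, and suppose that $L(x,h)+\eta e\preceq B$ with $\eta>0$. Since $B\preceq D$ by Lemma 2.2(iii), the point $(-\psi(g(x))-\eta,\ g(x))$ belongs to $E$. This contradicts (3.1). $\square$

**Theorem 3.5.** *Let $A$ and $B$ be admissible with $\operatorname{co}B\not\preceq A$. There is a regular problem on a simplex, with finitely many linear constraints, that has a strictly minimal solution $x_0$ with $F(x_0)=A$ and $g(x_0)=0$, and for which no $h\in\mathcal L_+$ excludes $B$.*

*Proof.* Take $\delta$ from Lemma 2.3 and an integer $m>n/\delta^2$. Let $Z=\mathbb R^m$, $C=\mathbb R^m_+$ and $\mathbf 1=(1,\dots,1)\in Z$. Writing $t=\sum_jx_j$, define
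$$X=\{x\in\mathbb R^m_+:t\le1\},\qquad F(x)=(1-t)A+\sum_{j=1}^mx_jB-\delta te,\qquad g(x)=x-\delta t\mathbf 1.$$
The map $F$ is convex by Lemma 2.2(v), and $\mathbf 1/m$ is a Slater point. Every feasible $x$ has $\max_jx_j\le\delta t$. Hence $x_0=0$ is strictly minimal by Lemma 2.3.

Let $h\in\mathcal L_+$, and let $P$ be the orthogonal projection of $\mathbb R^m$ onto $(\ker h)^\perp$. The unit vectors $x^1,\dots,x^m$ satisfy
$$\sum_{j=1}^m|Px^j|^2=\operatorname{rank}h\le n.$$
Thus $|Px^j|<\delta$ for some $j$, and so $Px^j-\delta\mathbf 1\in-C$. Since $h(x^j)=h(Px^j)$, we obtain
$$h(g(x^j))=h(Px^j-\delta\mathbf 1)\in-K.$$
Therefore $L(x^j,h)\preceq F(x^j)=B-\delta e\ll B$. $\square$

**Corollary 3.6.** *Let $A$ be admissible. The supremum of $\operatorname{gap}(x_0)$, over all regular problems and all their weakly minimal solutions with $F(x_0)=A$, equals $\nu(A)$. It is unchanged if only strictly minimal solutions are considered.*

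*Proof.* The set $B=A-\varepsilon e$, with $\varepsilon\geq 0$, satisfies $\operatorname{co}B\preceq A$ if and only if $\varepsilon\ge\nu(A)$. Theorem 3.4 therefore gives $\operatorname{gap}(x_0)\le\nu(A)$. For $0\le\varepsilon<\nu(A)$, Theorem 3.5 gives a problem in which no multiplier excludes $A-\varepsilon e$. Then none excludes $A-\varepsilon'e$ for $\varepsilon'\le\varepsilon$, so the gap is at least $\varepsilon$. $\square$

Thus, in the worst case, all positive operators together do no better than those of the form $\psi(\cdot)e$.

## 4 The Lagrange Multiplier Rule

We now characterize the optimal values at which the multiplier rule of [13] is always valid. Theorem 3.5 uses many constraints, but one is enough for the rule to fail.

**Theorem 4.1.** *For an admissible set $A$ the following statements are equivalent:*

(i) *$\operatorname{co}A\preceq A$.*

(ii) *For every weakly minimal solution $x_0$ of a regular problem with $F(x_0)=A$, there is $h\in\mathcal L_+$ such that $x_0$ is weakly minimal for $L(\cdot,h)$ on $X$.*

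(iii) *Statement (ii) holds for strictly minimal solutions of regular problems with $X\subset\mathbb R^{2n}$ compact and a single real affine constraint.*

*When they hold, $h$ can be chosen with $h(g(x_0))=0$. Then $A$ is a weakly maximal value of $(SOP^*)$, and $(x_0,h)$ is a saddle point, in the sense that also $L(x_0,h')\preceq L(x_0,h)$ for every $h'\in\mathcal L_+$.*

*Proof.* Assume (i). By Theorem 3.4 some $h=\psi(\cdot)e$ excludes $A$. We have $\psi(g(x_0))\le0$, and strict inequality would give $L(x_0,h)\ll A$. Hence $h(g(x_0))=0$ and $A=L(x_0,h)\in\Phi(h)$, which proves (ii). The final assertions follow from Theorem 3.3 and its proof. Clearly (ii) implies (iii).

Suppose that (i) fails. Then $\frac12A+\frac12A\not\preceq A$. Otherwise induction would give $A_\lambda\preceq A$ for the uniform vector $\lambda$ of each length $2^N$, and (i) would follow from Lemma 2.2(ii).

Choose $w\in\operatorname{int}K^+$ with $\langle w,e\rangle=1$, and $c>0$ with $|k|\le c\langle w,k\rangle$ for all $k\in K$. By (O2) there is $\eta\in(0,1)$ such that
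$$\mu A+(1-\mu)A+v\not\preceq A\quad\text{whenever }|1-2\mu|\le\eta\text{ and }|v|\le c\eta.\tag{4.1}$$
For $x=(y,y')\in K\times K$ write $\alpha=\langle w,y\rangle$, $\beta=\langle w,y'\rangle$ and $t=\alpha+\beta$. On the compact convex set $X=\{x\in K\times K:t\le1\}$ define
$$F(x)=(1-t)A+\alpha A+\beta A-y+y'-\eta te,\qquad g(x)=\alpha-\beta.$$
With $C=\mathbb R_+$ this problem is regular, by Lemma 2.2(v) and because $g(0,e)=-1$. At $x_0=0$ we have $F(x_0)=A$ and $g(x_0)=0$.

We show that $x_0$ is strictly minimal. Suppose that $x\ne0$ is feasible and $F(x)\preceq A$. Put $\mu=\alpha/t\le1/2$ and $v=(y'-y)/t-\eta e$. Admissibility and Lemma 2.2(iv) give
$$A+v\preceq\mu A+(1-\mu)A+v\preceq A.$$
So $v\in-K$ by Lemma 2.2(i), and
$$0\le\langle w,-v\rangle=\eta-(1-2\mu)\le\eta.$$
Hence $|1-2\mu|\le\eta$ and $|v|\le c\eta$, contrary to (4.1).

Finally, every $h\in\mathcal L_+$ has the form $h(z)=\rho zk$ with $\rho\ge0$, $k\in K$ and $\langle w,k\rangle=1$. Take $x=(k,0)$ if $\rho\le1$, and $x=(0,k)$ if $\rho>1$. In both cases
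$$L(x,h)=A-|1-\rho|k-\eta e\ll A=L(x_0,h).$$
Thus (iii) fails. $\square$

For $\le^l$ condition (i) is automatic, so in the present setting the least element assumed in [13, Theorem 4.2] is not needed. For $\le^u$ and $\le^{lu}$ the condition says that $A-K$ is convex.

**Remark 4.2.** If $A$ is finite, then $A-K$ is convex only when $A$ has a greatest element. Indeed, suppose that $\operatorname{co}A\subset A-K$. For $w\in\operatorname{int}K^+$, the maximizers of $w$ on $\operatorname{co}A$ form a convex subset of $A$, hence a single point. This point is locally constant in $w$, hence constant, and so it is the greatest element of $A$. For finite values under $\le^u$, the analogue of the hypothesis in [13] is therefore necessary as well as sufficient.

## 5 Other Dual Problems

In this section we ask whether the gap $\nu(A)$ can be reduced by abandoning the linear Lagrangian. We take the relation $\le^u$, with $K=\mathbb R^n_+$ and $e=(1,\dots,1)$. We fix finite nonempty sets $A,B\subset\mathbb Q^n$ with $B\le^uA$. The case of main interest is $B=A-\varepsilon e$.

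An *instance* is a regular problem $(SOP)$ with rational data, together with a point $x_0\in\Omega$ such that $F(x_0)=A$, where

- $X$ is a polytope given by affine equations and inequalities,
- $C=\mathbb R^m_+$ and $g$ is affine,
- $F(x)=\{f_1(x),\dots,f_s(x)\}$ for a list of affine maps $f_i$, called scenarios.

Every such $F$ is convex for $\le^u$. For these $A$ and $B$, the problem in Theorem 3.5 is an instance.

Some feasible $x$ satisfies $F(x)\ll^uB$ if and only if the following system in the unknowns $(x,\theta,\tau)$ has a solution with $\tau>0$:
$$x\in\Omega,\qquad\theta_{ib}\ge0,\qquad\sum_{b\in B}\theta_{ib}=1,\qquad f_i(x)+\tau e\le\sum_{b\in B}\theta_{ib}\,b,\tag{5.1}$$
$$\theta_{ib}^2=\theta_{ib}.\tag{5.2}$$
Here $1\le i\le s$ and $b\in B$. The system is always solvable with $x=x_0$ and $\tau$ sufficiently negative.

Both lower bounds of this section use one construction. A *projection game* consists of disjoint finite sets $U,V$, a finite alphabet $\Sigma$, and a nonempty list of arcs $(u,v,\pi)$ with $u\in U$, $v\in V$ and $\pi:\Sigma\to\Sigma$. A labelling $\ell:U\cup V\to\Sigma$ satisfies such an arc if $\pi(\ell(u))=\ell(v)$.

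Assume that $\operatorname{co}B\not\le^uA$, and take $\delta$ from Lemma 2.3. We associate an instance with the game. The points $x$ of $X$ have coordinates $t$ and $x_{w,l}$, subject to
$$0\le t\le1,\qquad x_{w,l}\ge0,\qquad\sum_{l\in\Sigma}x_{w,l}=t\qquad(w\in U\cup V,\ l\in\Sigma).$$
The constraints $g(x)\le0$ are
$$x_{u,l}-2x_{v,\pi(l)}\le0\quad\text{for each arc }(u,v,\pi)\text{ and each }l\in\Sigma,\tag{5.3}$$
and the objective is
$$F(x)=\bigcup_{u\in U}\Big((1-t)A+\sum_{l\in\Sigma}x_{u,l}B-\delta te\Big).\tag{5.4}$$
There is one scenario for each choice of $u\in U$, $a\in A$ and $(b_l)\in B^\Sigma$, so $s=|U|\,|A|\,|B|^{|\Sigma|}$. The point with $t=1$ and all $x_{w,l}=1/|\Sigma|$ is a Slater point. We take $x_0=0$, so that $F(x_0)=A$.

**Lemma 5.1.** *The instance just defined has the following properties.*

(i) *If some labelling satisfies all arcs, then $F(x)=B-\delta e$ for some $x\in\Omega$.*

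(ii) *If $x_0$ is not strictly minimal, then there are labels $l_u$, $u\in U$, and sets $\Lambda_v\subset\Sigma$, $v\in V$, such that $|\Lambda_v|\le2/\delta$ and $\pi(l_u)\in\Lambda_v$ for every arc $(u,v,\pi)$.*

*Proof.* (i) Take $t=1$, and put $x_{w,l}=1$ if $l=\ell(w)$ and $x_{w,l}=0$ otherwise.

(ii) Let $x\in\Omega\setminus\{0\}$ satisfy $F(x)\le^uA$. Then $t>0$, and each set in the union (5.4) is contained in $A-K$. By Lemma 2.3, every $u\in U$ has a label $l_u$ with $x_{u,l_u}>\delta t$. Put $\Lambda_v=\{l:x_{v,l}>\delta t/2\}$. This set has at most $2/\delta$ elements, and (5.3) gives $\pi(l_u)\in\Lambda_v$. $\square$

The next definition asks only for weak duality, strong duality and dual solutions that can be checked.

**Definition 5.2.** An *efficient dual* for $(A,B)$ is a polynomial-time test, applied to an instance and a string of polynomially bounded length, such that

(a) if some string is accepted, then no $x\in\Omega$ satisfies $F(x)\ll^uB$,

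(b) if $x_0$ is weakly minimal, then some string is accepted.

We use the following standard consequence of the PCP theorem [1] and the parallel repetition theorem [20].

*For every $\eta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish the projection games where some labelling satisfies all arcs from those where every labelling satisfies less than a fraction $\eta$ of the arcs.*

**Theorem 5.3.** (i) *If $\operatorname{co}B\le^uA$, then an efficient dual for $(A,B)$ is given by a linear program.*

(ii) *If $\operatorname{co}B\not\le^uA$, then it is NP-hard to distinguish the instances where $F(x)\ll^uB$ for some $x\in\Omega$ from those where $x_0$ is strictly minimal. No efficient dual for $(A,B)$ exists unless $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* (i) Accept when the maximum of $\tau$ subject to (5.1) is at most $0$. Property (a) is clear. A solution of (5.1) with $\tau>0$ gives a feasible $x$ with $F(x)\ll^u\operatorname{co}B\le^uA$, which proves (b).

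(ii) Take the alphabet corresponding to $\eta=\delta/2$. Since $A$, $B$, $\delta$ and $\Sigma$ are fixed, the instance associated with a game is built in polynomial time. If all arcs can be satisfied, Lemma 5.1(i) gives $x\in\Omega$ with $F(x)\ll^uB$.

Suppose that $x_0$ is not strictly minimal, and apply Lemma 5.1(ii). Give each $u$ the label $l_u$, and give each $v$ that lies on an arc a uniformly random label from $\Lambda_v$. Every arc is then satisfied with probability at least $\delta/2$. Hence some labelling satisfies at least a fraction $\eta$ of the arcs. It follows that games of the second kind produce instances where $x_0$ is strictly minimal, which proves the hardness assertion.

An efficient dual would accept a string for every game of the second kind and for no game of the first kind. The complement of an NP-complete language would then belong to NP. $\square$

We next prove an unconditional result for polynomial multipliers. Write the inequalities of (5.1) as $q_j\ge0$, omitting constant ones, and write the equations of (5.1)–(5.2) as $p_k=0$.

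**Definition 5.4.** The set $B$ is *excluded in degree $d$* if, for every $\eta>0$, the polynomial $\eta-\tau$ is a finite sum of terms of the forms
$$P^2q_{j_1}\cdots q_{j_l}\quad(l\ge0)\qquad\text{and}\qquad Q\,p_k,$$
where $P$ and $Q$ are real polynomials in $(x,\theta,\tau)$ and every term has degree at most $d$.

Such identities show that $\tau\le0$ on the solutions of (5.1)–(5.2). Degree one is linear programming duality. Higher degrees include the duals of Lasserre's relaxations [18] of this system.

We need a theorem of Grigoriev [11] and Schoenebeck [21]. The degree of a real function of finitely many bits is its degree as a multilinear polynomial. Consider a system of equations over $\mathbb F_2$, each prescribing the sum of three distinct bits. A *pseudo-expectation of degree $D$* for the system is a linear functional $\mathcal E$ on the functions of degree at most $D$ such that
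$$\mathcal E(1)=1,\qquad\mathcal E(P^2)\ge0\ \text{ if }\deg P\le D/2,\qquad\mathcal E(P\chi)=\mathcal E(P)\ \text{ if }\deg P\le D-3,$$
where $\chi$ is the indicator function of any one of the equations. Their theorem states:

*For every positive integer $\Delta$ there is $c_0>0$ such that a system of $\Delta N$ independent uniformly random equations of this kind in $N$ bits has a pseudo-expectation of degree at least $c_0N$, with probability tending to one as $N\to\infty$.*

**Theorem 5.5.** (i) *If $\operatorname{co}B\le^uA$, then $B$ is excluded in degree one in every instance where $x_0$ is weakly minimal.*

(ii) *In all cases, $B$ is excluded in degree $s+1$ in every instance where $x_0$ is weakly minimal.*

(iii) *If $\operatorname{co}B\not\le^uA$, there is $c=c(A,B)>0$ with the following property. For arbitrarily large $s$ there is an instance with $s$ scenarios and $O(s)$ variables and constraints, where $x_0$ is strictly minimal and $B$ is not excluded in any degree $d\le cs$.*

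*Proof.* (i) As shown in the proof of Theorem 5.3(i), the solvable linear system (5.1) implies $\tau\le0$. Apply the affine Farkas lemma.

(ii) Fix a map $\sigma:\{1,\dots,s\}\to B$ and add to (5.1) the inequalities $\theta_{i\sigma(i)}-1\ge0$. The new system is solvable. It implies $\tau\le0$, because $B\le^uA$ and $x_0$ is weakly minimal. By the Farkas lemma, $-\tau$ is a nonnegative constant plus a linear combination of its constraints, with nonnegative coefficients for the inequalities.

Multiply this identity by $\Theta_\sigma=\prod_i\theta_{i\sigma(i)}$, which is a product of $s$ of the $q_j$. Each $\Theta_\sigma(\theta_{i\sigma(i)}-1)$ is a multiple of $\theta_{i\sigma(i)}^2-\theta_{i\sigma(i)}$. So $-\tau\Theta_\sigma$ is a sum of allowed terms of degree at most $s+1$. The same holds for
$$\tau\Big(\sum_\sigma\Theta_\sigma-1\Big)=\tau\Big(\prod_i\sum_b\theta_{ib}-1\Big),$$
which telescopes into multiples of the polynomials $\sum_b\theta_{ib}-1$. Adding this expression and all the $-\tau\Theta_\sigma$ gives $-\tau$.

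(iii) We first choose a system of equations. Take $\delta$ from Lemma 2.3, an integer $r$ with $2^r\ge2(2/\delta)^3$, and $H=\mathbb F_2^r$. Draw $M=(2^r+1)N$ independent uniformly random equations
$$\zeta_i+\zeta_j+\zeta_k=\gamma\tag{5.5}$$
in the unknowns $\zeta_1,\dots,\zeta_N\in H$, with $i,j,k$ distinct and $\gamma\in H$.

Fix subsets $H_1,\dots,H_N$ of $H$, each with at most $2/\delta$ elements. A random equation has $\gamma\in H_i+H_j+H_k$ with probability at most $1/2$. There are at most $2^{2^rN}$ choices of the subsets. Hence, with probability at least $1-2^{-N}$,
$$\text{no such subsets satisfy }\gamma\in H_i+H_j+H_k\text{ for all }M\text{ equations.}\tag{5.6}$$

Each of the $r$ coordinates of (5.5) is a random system over $\mathbb F_2$. For large $N$ we may therefore fix equations that satisfy (5.6) and whose $r$ coordinate systems all have pseudo-expectations of degree $D\ge c_0N$. Define $\mathcal E$ on the monomials of total degree at most $D$ in all $rN$ bits as the product of these functionals. Its moment matrix is a principal submatrix of the tensor product of their moment matrices, so it is positive semidefinite. The other two properties are inherited factor by factor. Thus $\mathcal E$ is a pseudo-expectation of degree $D$ for all $rM$ binary equations.

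Next we define a game. Let $U$ be the list of equations, $V=\{1,\dots,N\}$ and $\Sigma=H\times H$. Join the equation (5.5) to $i$, $j$ and $k$ by arcs that send $(\xi,\xi')$ to
$$(\xi,0),\qquad(\xi',0),\qquad(\gamma+\xi+\xi',0),$$
respectively. In the associated instance $s$ is a constant multiple of $N$, and there are $O(N)$ variables and constraints. The point $x_0$ is strictly minimal. Otherwise the first components of the sets $\Lambda_v$ in Lemma 5.1(ii) would contradict (5.6).

Now we express the unknowns of (5.1)–(5.2) as functions of $\zeta\in H^N$. Label the equation (5.5) by $(\zeta_i,\zeta_j)$, and label $v\in V$ by $(\zeta_v,0)$. Call this labelling $\ell$, and define $x$ from it as in the proof of Lemma 5.1(i). The scenario given by $u$, $a$ and $(b_l)$ then has the value $b_{\ell(u)}-\delta e$. Give its variable $\theta$ the value one at $b_{\ell(u)}$ and zero elsewhere, and put $\tau=\delta$.

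After this substitution, every unknown depends on at most $2r$ bits and every $p_k$ vanishes identically. The inequalities (5.3) of an arc hold whenever the equation at its origin is satisfied, and all other inequalities hold everywhere. Let $\chi_j$ be the indicator of that equation if $q_j$ comes from (5.3), and let $\chi_j=1$ otherwise. Then $q_j$ and $q_j\chi_j$ depend on at most $3r$ bits, and $q_j\chi_j\ge0$. So $R_j=(q_j\chi_j)^{1/2}$ is a real function of degree at most $3r$.

Suppose that $B$ is excluded in degree $d$, with $6rd\le D$. A nonzero term $P^2q_{j_1}\cdots q_{j_l}$ has $2\deg P+l\le d$ before the substitution. After it, $PR_{j_1}\cdots R_{j_l}$ has degree at most $3rd$, and the degrees of the factors of $P^2\prod_iq_{j_i}\chi_{j_i}$ add up to at most $6rd$. Each nonconstant $\chi_j$ is a product of $r$ indicators of binary equations. Inserting these indicators one at a time, we obtain
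$$\mathcal E(P^2q_{j_1}\cdots q_{j_l})=\mathcal E\big((PR_{j_1}\cdots R_{j_l})^2\big)\ge0.$$
Applying $\mathcal E$ to the identity for $\eta=\delta/2$ now gives $-\delta/2\ge0$, which is false. Hence $d>c_0N/(6r)$. $\square$

**Corollary 5.6.** *Let $A\subset\mathbb Q^n$ be finite and nonempty, let $\varepsilon\ge0$ be rational, and put $B=A-\varepsilon e$. For the relation $\le^u$ with $K=\mathbb R^n_+$, the following statements are equivalent:*

(i) *$\varepsilon\ge\nu(A)$.*

(ii) *In every instance where $x_0$ is weakly minimal, some $h\in\mathcal L_+$ excludes $B$.*

(iii) *In every such instance, $B$ is excluded in degree one.*

(iv) *There is a function $d(s)=o(s)$ such that, in every such instance, $B$ is excluded in degree $d(s)$.*

*If $\mathrm{NP}\ne\mathrm{coNP}$, they are also equivalent to the existence of an efficient dual for $(A,B)$.*

*Proof.* Statement (i) means that $\operatorname{co}B\le^uA$. Apply Theorems 3.4, 3.5, 5.3 and 5.5. $\square$

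For the three-point set of Example 2.4 the threshold is $1/2$. So with only two objectives, and for any fixed rational $\varepsilon\in[0,1/2)$, it is NP-hard to tell a strictly minimal plan from one that can be improved by more than $\varepsilon$ in both objectives. For $\varepsilon=1/2$ one linear program suffices.

**Remark 5.7.** If $A$ and $B$ have least elements, then (5.4) has a least element that is affine in $x$, so $F$ is convex for $\le^{lu}$ as well. Moreover, $B-\delta e\ll B$ in every set order, and strict minimality for $\le^u$ implies strict minimality for $\le^{lu}$. For such sets Theorem 5.3(ii) therefore also holds with the set less order, the preference that motivated [13].

To summarize, for compact values in $\mathbb R^n$ the Lagrangian dual is exact for all regular problems with optimal value $A$ precisely when the set order does not distinguish $A$ from its convex hull. Otherwise its worst-case gap is $\nu(A)$. For linear problems under the upper relation, this gap cannot be reduced by multipliers of sublinear degree, nor by any efficient dual unless $\mathrm{NP}=\mathrm{coNP}$. An individual problem may have a smaller gap, and the exact worst case for a prescribed number of constraints is not determined here.
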